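# Sharp Regularization Thresholds for Hypothesis Transfer with the Exponential Loss: Phase Transitions in the Kernel Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis transfer learning corrects a source predictor by regularized empirical risk minimization on a target sample. With the exponential loss, the known stability bounds grow exponentially in the inverse regularization parameter $1/\lambda$ and give only logarithmic rates. We determine how far they can be improved. First, we find the worst-case generalization gap over bounded kernels, with the exact constant in its exponent. We then give necessary and sufficient conditions on $\lambda_n$ for universal risk consistency with a fixed Gaussian or Matérn kernel. For Sobolev order $s$, the critical order of $\lambda_n$ is

- $n^{-1}(\log n)^{-(2s-1)/(2s)}$ for $s\le1$;
- $(\log n)^{-(2s-1)/(2s-2)}$ for $1<s<3/2$;
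- $(\log n)^{-2}(\log\log n)^{-1}$ for $s=3/2$;
- $(\log n)^{-2}$ for $s>3/2$ and for the Gaussian kernel.

Necessity holds in every dimension. Sufficiency is left open only in the plane for $s\le3/2$. For $s>1$, regularizing below the threshold can turn an arbitrarily good source into a predictor whose risk diverges.

## 1. Introduction

In hypothesis transfer learning (HTL), a learner receives a source predictor $h_S$ and a labeled target sample, but no source data. A standard method adds to $h_S$ a correction from a reproducing kernel Hilbert space (RKHS), fitted by regularized empirical risk minimization (RERM). Kuzborskij and Orabona (2013, 2017) analyzed this approach for squared and smooth losses.

Aghbalou and Staerman (2023) used algorithmic stability (Bousquet and Elisseeff, 2002) to treat five classification losses. The exponential loss stands apart in their comparison. Its generalization bound contains the factor $e^{2\alpha R_S}$, where $R_S$ is the target risk of the source and $\alpha$ is proportional to $1/\lambda$. Its excess risk bound is logarithmic in $n$, and they warn of negative transfer. The logarithm goes back to Zhang (2004), whose consistency theorem for this loss assumes $\lambda_n\log^2n\to\infty$; see also Steinwart (2005). All of these are upper bounds. They do not tell us whether the logarithm belongs to the algorithm or to its analysis.

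Many analyses avoid the issue by clipping the predictor (Bartlett and Traskin, 2007; Steinwart and Christmann, 2008; Schölpple et al., 2026), and so do not control the surrogate risk of RERM itself. The closest negative result we know is due to Telgarsky (2012). He showed that rare misclassified points can make the convex risk of *unregularized* linear classifiers arbitrarily large. Rare points also drive the lower bounds of Hazan et al. (2014), and we use the same device. The new difficulty is to find how large a regularized solution can become, for a prescribed kernel, at a point it has not seen. This is related to Lebesgue constants in kernel interpolation (Hangelbroek et al., 2010; Ehring et al., 2025). Those works assume quasi-uniform inputs, whereas ours are arbitrary.

**Contributions.** We show that the factor $e^{2\alpha R_S}$ can be replaced by $e^{\sqrt{\alpha R_S/(2e)}}$, and that this is optimal up to a polynomial in $\alpha$. Our main result gives the exact consistency thresholds listed in the abstract. To our knowledge, these are the first necessary decay conditions for exponential-loss RERM with a fixed kernel. They show that Zhang's order $(\log n)^{-2}$ cannot be improved for the Gaussian kernel. For rougher kernels it can be improved by arbitrarily large powers of $\log n$, and for the Laplace kernel on the line it drops to $1/(n\sqrt{\log n})$.

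## 2. Background and Preliminaries

### 2.1 Hypothesis Transfer with the Exponential Loss

Let $P$ be a law on $\mathcal X\times\{-1,1\}$ and let $P_n$ be the empirical law of $n$ independent observations $Z_1,\dots,Z_n$. The source $h_S$ is measurable, with $\|h_S\|_\infty\le\log M$. For a correction $h$, write
$$\ell(h)=\ell(h,(x,y))=e^{-y(h_S(x)+h(x))},\qquad \mathcal R[h]=P\ell(h),\qquad\widehat{\mathcal R}[h]=P_n\ell(h).$$
The source risk is $R_S=\mathcal R[0]$.

Let $\mathcal H$ be the RKHS of a kernel $k\le\kappa$, and put $k_x=k(x,\cdot)$ and $\alpha=\kappa/\lambda$. RERM returns $h_S+\hat h$, where
$$\hat h=\operatorname*{arg\,min}_{h\in\mathcal H}\ \widehat{\mathcal R}[h]+\lambda\|h\|_k^2 .$$
Comparison with $h=0$ and first-order optimality give
$$\widehat{\mathcal R}[\hat h]+\lambda\|\hat h\|_k^2\le M,\qquad 2\lambda\langle\hat h,g\rangle_k=P_n[y\,\ell(\hat h)\,g]\quad(g\in\mathcal H).\tag{1}$$
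We write $h_\lambda$ for the minimizer with $P$ in place of $P_n$. With $\mathcal R^*=\inf_{\mathcal H}\mathcal R$, the generalization gap and the excess risk are
$$\mathcal E_{\rm gen}=\big|\mathbb E\big(\mathcal R[\hat h]-\widehat{\mathcal R}[\hat h]\big)\big|,\qquad\mathcal E_{\rm ex}=\mathbb E\mathcal R[\hat h]-\mathcal R^*.$$

**Definition 2.1.** A deterministic positive sequence $(\lambda_n)$ is *universally consistent* for $k$ if $\mathcal E_{\rm ex}\to0$ for every $P$ and every bounded $h_S$.

### 2.2 Working Framework

Except in Theorem 3.1, we take $\mathcal X=[0,1]^d$ and $k(x,x')=K(x-x')$. The Matérn kernel of order $s>d/2$ has Fourier transform $(1+|\xi|^2)^{-s}$, and its RKHS is $H^s(\mathbb R^d)$. Up to a constant factor, $s=(d+1)/2$ is the Laplace kernel. We assign $s=\infty$ to the Gaussian $K(x)=e^{-|x|^2}$.

We use the following standard facts. The function $K$ is radial, strictly decreasing in $|x|$ and Hölder continuous. Away from $0$ it is smooth, with exponentially decaying derivatives. Matérn kernels are not $C^\infty$ at $0$. The space $\mathcal H$ is dense in $C(\mathcal X)$. For $s>1/2$, the ball of radius $B$ in $H^s(\mathbb R)$, restricted to a unit interval, has a sup-norm $\epsilon$-net whose size $N$ satisfies (Birman and Solomjak, 1967)
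$$\log N\le C(B/\epsilon)^{1/s}.\tag{2}$$
Positive constants $c,C$ may change between lines and never depend on $n$ or $\lambda$.

For $s>1$, define
$$\omega(\delta)=\begin{cases}\delta^{2s-1},&1<s<3/2,\\ \delta^2\log(\Lambda/\delta),&s=3/2,\\ \delta^2,&s>3/2,\end{cases}$$
where $\Lambda\ge3e$ is a constant fixed in Appendix B.2. The marginal $K_1(t)=\int_{\mathbb R^{d-1}}K(t,z)\,dz$ is the one-dimensional kernel of the same order, up to a constant in the Gaussian case. Fourier inversion gives $K_1(0)-K_1(\delta)\asymp\omega(\delta)$ for $0<\delta\le3$.

For small $\lambda$, set $\Omega(\lambda)=\delta/\omega(\delta)$, where $\delta$ solves $\omega(\delta)=\lambda$. The function $\Omega$ is decreasing and regularly varying at $0$ with negative index. Its order is listed in Table 1.

## 3. Stability Analysis

### 3.1 The Worst Case over Bounded Kernels

We begin with the assumptions of Aghbalou and Staerman: a bounded kernel and a bounded source.

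**Theorem 3.1.** *Let $R_S\in[1/M,M]$ and $r=\sqrt{\alpha R_S/(2e)}$, and assume $2\le r\le R_S\sqrt n/M$. Then, for a universal $c>0$,*
$$\frac{cR_S}{r^2}\,\frac{e^r}{n}\ \le\ \sup\mathcal E_{\rm gen}\ \le\ 2\alpha M^2\,\frac{e^r}{n}.$$
*The supremum is over all kernels bounded by $\kappa$, sources bounded by $\log M$, and laws with source risk $R_S$.*

*Proof.* See Appendix B.1.

In this notation, their factor $e^{2\alpha R_S}$ is $e^{4er^2}$. By their Theorem 4.1, our lower bound also applies to the sum of the hypothesis stability and the pointwise hypothesis stability.

### 3.2 The Size of the Correction for a Fixed Kernel

The exponent $r$ is the largest possible value of $\|h_\lambda\|_\infty$. For a fixed kernel the correction may be much smaller. The reason is that along the regularization path, the increment $h_\lambda-h_{e\lambda}$ is pushed toward zero wherever its absolute value exceeds one.

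For $s>1$ this does not bound the increment by one, since the maximum principle fails. The next lemma measures the failure. Let $d=1$, and let $\mathcal H_0$ consist of the functions in $H^s(\mathbb R)$ that vanish outside $(-1,2)$. Write $[f,g]=\langle(-\Delta)^{s/2}f,(-\Delta)^{s/2}g\rangle_{L^2}$. This is an equivalent inner product on $\mathcal H_0$.

**Lemma 3.2.** *Let $1<s\le3/2$ and $v\in\mathcal H_0$. Suppose that $[v,g]\le0$ for every $g\in\mathcal H_0$ with $gv\ge0$ and $g=0$ on $\{|v|\le1\}$. If $\|v\|_k^2\le1/\omega(\delta)$ for some $\delta\in(0,1]$, then $\|v\|_\infty\le C\delta/\omega(\delta)$, where $C$ depends only on $s$.*

**Proposition 3.3.** *Suppose that $s>3/2$, or that $d=1$ and $s>1$. For every $P$ and every bounded $h_S$,*
$$\sup_{\mathcal X}|h_\lambda|=o(\Omega(\lambda))\qquad\text{as }\lambda\to0.$$

*Proofs.* See Appendices B.2 and B.3.

When $s\le1$, which forces $d=1$, a true maximum principle holds. Write $\langle f,g\rangle_k=\int fg+\mathcal D(f,g)$, where $\mathcal D$ is the bilinear form of $L=(1-\Delta)^s-1$. For $s=1$ we have $Lg=-g''$. For $s<1$, subordination to the heat kernel gives
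$$Lg(x)=\tfrac12\int\big(2g(x)-g(x+u)-g(x-u)\big)j(u)\,du,\qquad0\le j(u)\le C|u|^{-1-2s}.\tag{3}$$
We use a localized version of Stampacchia's (1965) truncation method.

**Lemma 3.4.** *Let $1/2<s\le1$. Let $\zeta$ be either $0$ or a translate and dilate of $\log(1+x^2)$. For $t\ge\max(2,2\|L\zeta\|_\infty)$, the function $g=\min\{(\hat h-t-\zeta)_+,1\}$ satisfies*
$$2\lambda\Big(\mathcal D(g,g)+\frac t2\int g\Big)+\frac{e^t}{M}P_n[\mathbf 1_{y=-1}\,g]\le Me^{-t}P_ne^{-\zeta}.\tag{4}$$
*In particular, $\sup_{\mathbb R}|\hat h|\le\log(1/\lambda)+C$ for $\lambda\le1$.*

*Proof.* See Appendix B.4.

## 4. Sharp Guarantees for the Excess Risk

### 4.1 Consistency Thresholds

Define $\lambda_n^*$ by Table 1. For $s>1$, it satisfies $\Omega(\lambda_n^*)\asymp\log n$.

| Order | $\Omega(\lambda)\asymp$ | $\lambda_n^*$ |
|---|---|---|
| $1/2<s\le1$ | not used | $n^{-1}(\log n)^{-(2s-1)/(2s)}$ |
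| $1<s<3/2$ | $\lambda^{-(2s-2)/(2s-1)}$ | $(\log n)^{-(2s-1)/(2s-2)}$ |
| $s=3/2$ | $(\lambda\log(1/\lambda))^{-1/2}$ | $(\log n)^{-2}(\log\log n)^{-1}$ |
| $3/2<s\le\infty$ | $\lambda^{-1/2}$ | $(\log n)^{-2}$ |

*Table 1. Critical regularization for the exponential loss.*

Consider the condition
$$\lambda_n/\lambda_n^*\to\infty\quad\text{if }s\le1,\qquad\qquad\liminf_n\lambda_n/\lambda_n^*>0\quad\text{if }s>1.\tag{5}$$

**Theorem 4.1.** *Let $d\ge1$ and $d/2<s\le\infty$.*

1. *If $(\lambda_n)$ is universally consistent, then $\lambda_n\to0$ and (5) holds.*
2. *The converse holds whenever $d\ne2$ or $s>3/2$.*

*Proof.* See Appendix B.5.

For $d=2$ and $s\le3/2$ we do not prove the converse. There we obtain consistency when $\lambda_n\to0$ and $\liminf\lambda_n\log^2n>0$. For the Laplace kernel, the threshold is therefore $1/(n\sqrt{\log n})$ on the line and $(\log n)^{-2}$ for $d\ge3$. In the plane it is within a factor $\log\log n$ of the latter.

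### 4.2 Negative Transfer

Failure below the threshold occurs for a single noiseless law, however good the source is.

**Theorem 4.2.** *Suppose that (5) fails, and let $m\ge0$. There is a law $P$ with deterministic labels $y=\eta(x)$ such that the source $h_S=m\eta$ has $R_S=e^{-m}$ and $\mathcal R^*=0$, while along a subsequence:*

- *if $s>1$, then $\mathcal R[\hat h]\to\infty$ in probability;*
- *if $s\le1$, then $\mathcal R[\hat h]$ exceeds a positive constant with probability tending to one.*

*Proof.* See Appendix B.6.

The case $m=0$ is ordinary RERM without transfer.

**Remark 4.3 (Logarithmic rates).** If $\mathcal R^*$ is attained at some $h^*\in\mathcal H$, then $\|h_\lambda\|_k\le\|h^*\|_k$. The standard argument in Appendix B.5.1 then gives a polynomial rate, for instance with $\lambda_n=n^{-1/4}$. For $s>1$, any such gain costs universal consistency. Indeed, take $P=\delta_{(x,1)}$ and $h_S=0$. Then $u=\hat h(x)$ solves $e^{-u}=2\lambda u/K(0)$, so
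$$\mathcal E_{\rm ex}=e^{-u}\ge\min\{1/e,\ 2\lambda/K(0)\}.\tag{6}$$
Every universally consistent sequence thus has excess risk at least $c\lambda_n^*$, even on a one-point distribution.

**Remark 4.4 (Scope).** The lower bounds concern the surrogate risk of the unclipped predictor, which is the quantity bounded by Aghbalou and Staerman. They make no claim about the misclassification rate.

## 5. Conclusion

The exponential dependence in the stability analysis of exponential-loss HTL is real, but the right exponent is $\sqrt{\alpha R_S/(2e)}$. For a fixed kernel, the regularization needed for consistency changes at the Sobolev orders $1$ and $3/2$. Polynomially small regularization is universally safe only when $s\le1$. The sufficiency of (5) in the plane for $1<s\le3/2$ remains open. Our proof of Lemma 3.2 uses the fact that open subsets of the line are unions of intervals.

## References

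- Abatangelo, N., Jarohs, S., and Saldaña, A. (2018a). Green function and Martin kernel for higher-order fractional Laplacians in balls. *Nonlinear Analysis*.
- Abatangelo, N., Jarohs, S., and Saldaña, A. (2018b). Integral representation of solutions to higher-order fractional Dirichlet problems on balls. *Commun. Contemp. Math.*
- Aghbalou, A. and Staerman, G. (2023). Hypothesis transfer learning with surrogate classification losses: generalization bounds through algorithmic stability. *ICML*.
- Bartlett, P. and Traskin, M. (2007). AdaBoost is consistent. *JMLR*.
- Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Dipierro, S. and Grunau, H.-C. (2017). Boggio's formula for fractional polyharmonic Dirichlet problems. *Ann. Mat. Pura Appl.*
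- Ehring, T., Vogel, M.-P., and Haasdonk, B. (2025). Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.
- Hangelbroek, T., Narcowich, F., and Ward, J. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*
- Hazan, E., Koren, T., and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- Kuzborskij, I. and Orabona, F. (2013). Stability and hypothesis transfer learning. *ICML*.
- Kuzborskij, I. and Orabona, F. (2017). Fast rates by transferring from auxiliary hypotheses. *Machine Learning*.
- Mitidieri, E. and Pohozaev, S. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.*
- Schölpple, M., Liu, F., and Steinwart, I. (2026). Self-regularized learning methods. arXiv:2603.17160.
- Stampacchia, G. (1965). Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*.
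- Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inf. Theory*.
- Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.
- Telgarsky, M. (2012). Statistical consistency of finite-dimensional unregularized linear classification. arXiv:1206.3072.
- Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*

## Appendix A. Preliminary Results

The first two lemmas are versions of standard covering and diagonal arguments.

**Lemma A.1.** *If a class $\mathcal G$ has a sup-norm $1/4$-net of size $N$ on a measurable set $S$, then*
$$\mathbb E\sup_{g\in\mathcal G}\big[P(S\cap\{g=1\})-2P_n(S\cap\{g\ge1/2\})\big]_+\le\frac{2\log(1+N)}n.$$

*Proof.* If $g_0$ is a net element within $1/4$ of $g$, the set $A=S\cap\{g_0\ge3/4\}$ lies between the two displayed sets. For fixed $A$,
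$$\mathbb Ee^{n(PA-2P_nA)/2}\le e^{nPA(e^{-1}-1/2)}\le1.$$
Sum over the net and apply Jensen's inequality. ∎

Let $\mathcal C_1$ be the class of finitely supported laws with inputs in $(0,1)^d$ and one label per input. For $d=1$, let $\mathcal C_2$ be the class of laws with the following two properties. The positive class has mass greater than $1/2$ and is uniform on $[0,1]$. The negative class consists of finitely many atoms in $[1/4,3/4]$.

**Lemma A.2.** *Let $h_S=0$, let $\mathcal C$ be $\mathcal C_1$ or $\mathcal C_2$, and let $\rho$ be a positive function. Suppose that for every $Q\in\mathcal C$ and $\epsilon\in(0,1/2]$ there are arbitrarily large $n$ and laws $Q'\in\mathcal C$, with $Q'\ge(1-\epsilon)Q$, for which*
$$\Pr\big(\mathcal R[\hat h]\ge\rho(\epsilon)\big)\ge1-2\epsilon\quad\text{when the target is }Q'.$$
*Then there are $\epsilon_j\to0$, $n_j\to\infty$ and a law $P$ with deterministic labels and $\mathcal R^*=0$, such that $\Pr(\mathcal R[\hat h]\ge\rho(\epsilon_j)/2)\ge1-3\epsilon_j$ at sample size $n_j$.*

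*Proof.* Apply the hypothesis repeatedly to obtain $(\epsilon_j,n_j,Q_j)$, choosing $\epsilon_{j+1}\le\epsilon_j/(2n_j)$. The laws $Q_j$ converge in total variation to a law $P$ with $P\ge(1-\epsilon_j/n_j)Q_j$. Hence $P^{\otimes n_j}\ge(1-\epsilon_j)Q_j^{\otimes n_j}$, and the risk under $P$ is at least half the risk under $Q_j$.

The two classes of $P$ are mutually singular, so $y=\eta(x)$ almost surely for a measurable $\eta$. Approximate $t\eta$ in probability by continuous functions bounded by $t$, and approximate these uniformly from $\mathcal H$. This gives $\mathcal R^*\le e^{-t}$ for all $t$. ∎

We also need two published formulas. Let $1<s<2$, $I=(a_1,a_2)$ and $x\in I$. Let $G\in H^s(\mathbb R)$ be the Green function: it vanishes outside $I$ and satisfies $(-\Delta)^sG=\delta_x$ in $I$. Then $G\ge0$, by Boggio's formula (Dipierro and Grunau, 2017; Abatangelo et al., 2018a). For $z\notin\bar I$, Abatangelo et al. (2018b) show that
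$$(-\Delta)^sG(z)=\Pi(z):=\frac{c_s}{|x-z|}\left(\frac{(x-a_1)(a_2-x)}{|z-a_1|\,|z-a_2|}\right)^s,\qquad c_s=\frac{\sin\pi(s-1)}\pi.$$

**Lemma A.3.** *If $1<s\le3/2$, $v\in H^s(\mathbb R)$ and $v(a_1)=v(a_2)=1$, then*
$$[v,G]=v(x)-1+\int_{I^c}\Pi(z)\,(v(z)-1)\,dz.$$

*Proof.* The formulas above give $[f,G]=f(x)+\int_{I^c}\Pi f$ for $f\in C_c^\infty(\mathbb R\setminus\{a_1,a_2\})$. Derivatives of Dirac masses do not belong to $H^{-s}$ for $s\le3/2$. By duality, these $f$ are therefore dense in $\{f\in H^s:f(a_1)=f(a_2)=0\}$. Both sides are continuous on that space, because $H^s$ embeds in a Hölder space of exponent greater than $s-1$.

Apply the identity to $v-\chi(\cdot/A)$, where $\chi$ is a smooth cutoff equal to one near $0$, and let $A\to\infty$. The cutoff has energy $[\chi(\cdot/A),\chi(\cdot/A)]=O(A^{1-2s})\to0$. ∎

## Appendix B. Technical Proofs of the Main Results

### B.1 Proof of Theorem 3.1

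**Upper bound.** Put $\hat R_S=\widehat{\mathcal R}[0]$. Taking $g=\hat h$ in (1) and using $ue^{-u}\le1/e$ gives $2\lambda\|\hat h\|_k^2\le\hat R_S/e$. Thus $\|\hat h\|_\infty\le r(\hat R_S/R_S)^{1/2}$.

Let $\hat h'$ be trained with $Z_1$ replaced by an independent copy $Z_1'$. Both $\hat h$ and $\hat h'$ are bounded by
$$\bar r=r+\frac r{2R_S}\Big(\hat R_S-R_S+\frac Mn\Big),$$
and also by the analogous quantity for the modified sample. Strong convexity of the objective with its first summand deleted gives
$$\|\hat h-\hat h'\|_\infty\le\frac\alpha{2n}\big(\ell(\hat h,Z_1)+\ell(\hat h',Z_1')\big).$$
By exchangeability and (1),
$$\mathcal E_{\rm gen}\le\mathbb E|\ell(\hat h',Z_1)-\ell(\hat h,Z_1)|\le\frac{\alpha M}n\mathbb E\big[e^{\bar r}\widehat{\mathcal R}[\hat h]\big]\le\frac{\alpha M^2}n\mathbb Ee^{\bar r}.$$
Since $rM/R_S\le\sqrt n$, Hoeffding's lemma gives $\mathbb Ee^{\bar r}\le e^{r+1/2+1/32}\le2e^r$.

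**Lower bound.** Take $k(x,x')=\kappa xx'$ on $[0,1]$. Give mass $p=\frac12\max(1/n,e^{-r}/r^2)$ to $(1,-1)$ and the rest to $(1/r,1)$. Choose $h_S$ so that $e^{-yh_S(x)}=R_S$ at both points.

If $(1,-1)$ occurs $j$ times, then $\hat h(x)=w_jx$, where $w_j$ is the zero of the increasing function
$$\Theta_j(w)=\frac w{er^2}+\frac jne^w-\Big(1-\frac jn\Big)\frac{e^{-w/r}}r.$$
We have $w_0=r$, and $w_j$ decreases in $j$. Let $F(w)=R_S(e^w-e^{-w/r})$ and $N\sim\mathrm{Bin}(n-1,p)$. Since $\mathcal R[\hat h]-\widehat{\mathcal R}[\hat h]=(p-j/n)F(w_j)$, exchangeability gives
$$\mathcal E_{\rm gen}=p(1-p)\,\mathbb E[F(w_N)-F(w_{N+1})]\ge\tfrac12pR_S\,\mathbb E[e^{w_N}-e^{w_{N+1}}].$$

With probability at least $1/2$ we have $N<2np$, and hence $N/n\le e^{-r}/r^2$. On this event,
$$\Theta_N(r-1)\le-\frac2{er^2}+\frac{2N}ne^{r-1}\le0,$$
so $w_N\ge r-1$. Moreover $\Theta_{N+1}(w_N)\ge e^{r-1}/n$, and $\Theta_{N+1}'\le1+e^r/n$ on $[0,r]$. Hence $w_N-w_{N+1}\ge c\min(1,e^r/n)$, and
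$$\mathcal E_{\rm gen}\ge cpR_Se^r\min(1,e^r/n)\ge\frac{cR_Se^r}{r^2n}.\qquad∎$$

### B.2 Proof of Lemma 3.2

Define
$$f(r)=\sup\{|v(z')-v(z)|:\ |v(z)|\le1,\ |z-z'|\le r\}.$$
This function is nondecreasing. Since $v$ vanishes outside $(-1,2)$, it is constant for $r\ge3$, and $\|v\|_\infty\le f(3)$. The reproducing property gives $f(r)\le C\sqrt{\omega(r)/\omega(\delta)}$ for $r\le3$.

**Step 1: an integral inequality.** Set
$$\mathcal Tf(r)=c_s\int_0^\infty\frac{r^sf(t)}{t^s(t+r)}\,dt=c_s\int_0^\infty\frac{f(ru)}{u^s(1+u)}\,du.$$
The second form shows that $\mathcal Tf$ is nondecreasing.

Let $x$ lie in a component $I=(a_1,a_2)$ of $\{v>1\}$. The Green function $G$ is an admissible test function, so $[v,G]\le0$. Lemma A.3 gives
$$v(x)-1\le\int_{I^c}\Pi(z)f(\operatorname{dist}(z,I))\,dz.$$
Let $p\le q$ be the distances from $x$ to the endpoints, and let $l=p+q$. The two points at distance $t$ from $I$ have total weight
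$$c_s\frac{(pq)^s}{t^s(t+l)^s}\Big(\frac1{t+p}+\frac1{t+q}\Big)=\frac{c_sp^s}{t^s(t+p)}\Big(\frac q{t+l}\Big)^s\frac{2t+l}{t+q}\le\frac{c_sp^s}{t^s(t+p)}.$$
The last step uses $s\ge1$ and $q(2t+l)\le(t+l)(t+q)$. Thus $v(x)\le1+\mathcal Tf(p)$, where $p$ is the distance from $x$ to $\{|v|\le1\}$. The same argument applies to $-v$. Therefore
$$f\le2+\mathcal Tf.\tag{7}$$

**Step 2: a barrier.** For $s-1<\theta<s$, Euler's beta integral gives
$$\mathcal T(r^\theta)=\frac{\sin\pi(s-1)}{\sin\pi(\theta-s+1)}\,r^\theta.$$
The multiplier equals one at $\theta=2s-2$. When $s=3/2$, its derivative also vanishes there, so $\mathcal T$ fixes $r\log r$ as well. In both cases $\psi(r)=\omega(r)/r$ satisfies $\mathcal T\psi=\psi$.

We claim that $\mathcal T[\psi(\cdot\wedge3)]\le\psi$ on $(0,3]$. For $s<3/2$ this follows from the monotonicity of $\psi$. For $s=3/2$, the right side minus the left side is
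$$c_sr^s\int_3^\infty\frac{(t-3)\log\Lambda-(t\log t-3\log3)}{t^{3/2}(t+r)}\,dt.$$
Since $t\le t+r\le2t$, this is nonnegative for all $r\le3$ once $\Lambda$ is large. We fix such a $\Lambda$.

Put $W(r)=\psi(r\wedge3)-\frac12\psi(r)\mathbf 1_{r<\delta}$. For $r\in[\delta,3]$, integration over $t\in[\delta/2,\delta]$ shows that $\mathcal T[\psi\mathbf 1_{(0,\delta)}](r)\ge2c_0\psi(\delta)$, with $c_0=c_0(s)>0$. Hence
$$\mathcal TW\le W-c_0\psi(\delta)\quad\text{on }[\delta,3].\tag{8}$$

**Step 3: comparison.** The function $r/\psi(r)$ is increasing on $(0,3]$. For $r<\delta$ we thus have
$$\frac{f(r)}{W(r)}\le C\sqrt{\frac{r}{\psi(r)\,\omega(\delta)}}\le\frac C{\psi(\delta)}.$$
So $A=\sup_{r>0}f/W=\sup_{0<r\le3}f/W$ is finite. By (7) and (8),
$$f\le AW+2-Ac_0\psi(\delta)\quad\text{on }[\delta,3].$$
If $Ac_0\psi(\delta)>3$, then $f/W\le A-1/\psi(3)$ on this interval, so $A$ equals the supremum over $r<\delta$. In either case $A\le C/\psi(\delta)$. Finally, $\|v\|_\infty\le A\psi(3)\le C\delta/\omega(\delta)$. ∎

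### B.3 Proof of Proposition 3.3

Comparison with a fixed near-minimizer of $\mathcal R$ shows that
$$\mathcal R[h_\lambda]\to\mathcal R^*,\qquad\lambda\|h_\lambda\|_k^2\to0.\tag{9}$$
Thus $\|h_\lambda\|_\infty=o(\lambda^{-1/2})$ for every bounded kernel, which settles $s>3/2$. Now let $d=1$ and $1<s\le3/2$.

**An auxiliary path.** Let $u_\lambda$ minimize $\mathcal R[u]+\lambda[u,u]$ over $\mathcal H_0$, and put $v=u_\lambda-u_{e\lambda}$. Subtracting the two optimality conditions gives
$$[v,g]=\frac1{2\lambda}P\big[y\,\ell(u_{e\lambda})\,(e^{-yv}-e^{-1})\,g\big]\qquad(g\in\mathcal H_0).$$
Where $|v|>1$, the factor $y(e^{-yv}-e^{-1})$ has the sign of $-v$ for both labels. So $v$ satisfies the sign condition of Lemma 3.2.

As in (9), $\|v\|_k^2=o(1/\lambda)$. For every fixed $A$ and all small $\lambda$, the lemma then gives $\|v\|_\infty\le C\Omega(A\lambda)$. By regular variation, $\|u_\lambda-u_{e\lambda}\|_\infty=o(\Omega(\lambda))$. Sum these bounds over $\lambda,e\lambda,e^2\lambda,\dots$ up to a fixed small value. The values of $\Omega$ decrease geometrically along this sequence, so $\|u_\lambda\|_\infty=o(\Omega(\lambda))$.

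**Return to the Matérn norm.** Write $u=u_\lambda$. Define a measure $\mu$ on $[0,1]$ by $\int g\,d\mu=P[y\ell(u)g]/(2\lambda)$. The distribution $\beta=(-\Delta)^su-\mu$ vanishes on $(-1,2)$. Thus $\mu$ is a fixed smooth cutoff times $(-\Delta)^su$, and both $\mu$ and $\beta$ have $H^{-2s}$ norm at most $C\|u\|_{L^2}$. Now
$$u-K*\mu=K*\big[((1-\Delta)^s-(-\Delta)^s)u\big]+K*\beta.$$
The first term has Fourier multiplier $O((1+\xi^2)^{-1})$, so its $H^2$ norm is at most $C\|u\|_{L^2}$. The second has $C^2$ norm at most $C\|u\|_{L^2}$ on $[-1/2,3/2]$, because $K$ is smooth and decays exponentially away from $0$.

Hence there is $w\in\mathcal H$ with $\|w\|_k\le C\|u\|_\infty$ such that $\tilde h=K*\mu+w$ equals $u$ on $[0,1]$. The gradient of $\mathcal R+\lambda\|\cdot\|_k^2$ at $\tilde h$ is $-2\lambda K*\mu+2\lambda\tilde h=2\lambda w$. By strong convexity, $\|h_\lambda-\tilde h\|_k\le\|w\|_k$. So $\sup_{\mathcal X}|h_\lambda|\le C\|u_\lambda\|_\infty$. ∎

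### B.4 Proof of Lemma 3.4

The function $g$ has compact support and is a nondecreasing $1$-Lipschitz function of $\hat h-\zeta$. It lies in $H^s$, because $s\le1$. The form $\mathcal D(f,g)$ equals $\int f'g'$ for $s=1$, and
$$\tfrac12\iint(f(x)-f(x'))(g(x)-g(x'))\,j(x-x')\,dx\,dx'$$
for $s<1$. In both cases $\mathcal D(\hat h-\zeta,g)\ge\mathcal D(g,g)$. Also $\mathcal D(\zeta,g)=\int gL\zeta\ge-\frac t2\int g$ and $\int\hat hg\ge t\int g$. Therefore
$$\langle\hat h,g\rangle_k\ge\mathcal D(g,g)+\frac t2\int g.$$
On $\{g>0\}$, positive examples have loss at most $Me^{-t-\zeta}$, and negative examples have loss at least $e^t/M$. Substitution in (1) proves (4).

For $\zeta=0$, (4) gives $\|g\|_k^2\le Me^{-t}/(2\lambda)$. So $g$ cannot reach one when $e^t>\kappa M/(2\lambda)$. Exchanging the labels bounds $-\hat h$ in the same way. ∎

### B.5 Proof of Theorem 4.1

Necessity follows from (6) and Theorem 4.2. For sufficiency, assume (5) and $\lambda=\lambda_n\to0$.

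#### B.5.1 Orders $s>1$

We have $\Omega(\lambda)=O(\log n)$, so Proposition 3.3 gives $\|\ell(h_\lambda)\|_\infty\le n^{o(1)}$. Also $1/\lambda=n^{o(1)}$. We compare $\hat h$ with $h_\lambda$ as in Steinwart and Christmann (2008, Chapter 5). Strong convexity gives
$$\|\hat h-h_\lambda\|_\infty\le V:=\frac{\sqrt\kappa}{2\lambda}\big\|(P_n-P)[y\,\ell(h_\lambda)\,k_x]\big\|_k.$$
The variable $V$ has mean at most $n^{-1/2+o(1)}$, and replacing one observation changes it by at most $n^{-1+o(1)}$. The bounded differences inequality gives $\mathbb Ee^V\to1$. Since $\mathcal R[\hat h]\le e^V\mathcal R[h_\lambda]$, consistency follows from (9).

If we use $\|h_\lambda\|_\infty=o(\lambda^{-1/2})$ in place of Proposition 3.3, the same argument covers every bounded kernel when $\liminf\lambda_n\log^2n>0$.

#### B.5.2 Orders $s\le1$

Put $\tau=\log n$ and $b=\tau^{-1/(2s)}$, so that
$$\lambda_n^*=\frac{b^{2s-1}}n=\frac1{nb\tau}.$$
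For large $n$ we have $1/\lambda\le n\tau$. We first show that
$$\lim_{t_0\to\infty}\limsup_n\ \mathbb E\sum_{t\ge t_0}e^tP(y=-1,\ \hat h\ge t+2)=0,\tag{10}$$
where $t$ runs over integers.

**Levels $t\le\tau/2$.** Use Lemma 3.4 with $\zeta=0$. It gives $\|g\|_k^2\le Ce^{-t}/\lambda$ and $P_n(y=-1,\,g\ge1/2)\le Ce^{-2t}$. By Lemma A.1 and (2),
$$\mathbb EP(y=-1,\ \hat h\ge t+2)\le Ce^{-2t}+\frac Cn\Big(1+(e^{-t}/\lambda)^{1/(2s)}\Big).$$
Since $1/(2s)<1$, these levels contribute at most
$$Ce^{-t_0}+Cn^{-1/2}(\sqrt n\,\tau)^{1/(2s)}=Ce^{-t_0}+o(1).$$

**Levels $t>\tau/2$.** Cover $[0,1]$ by $O(1/b)$ consecutive intervals $I$ of length $b$, with centers $a_I$. Set
$$\zeta_I(x)=\log\Big(1+\frac{(x-a_I)^2}{A^2b^2}\Big).$$
By (3), or directly when $s=1$, we have $\|L\zeta_I\|_\infty\le C(Ab)^{-2s}$. Fix $A\ge1$ so that this is at most $\tau/4$. Note that $\zeta_I\le1$ on $I$.

Let $m_I=Pe^{-\zeta_I}+b$, so that $\sum_Im_I\le C$. By Hoeffding's inequality, $P_ne^{-\zeta_I}\le m_I$ for all $I$, outside an event of probability $O(b^{-1}e^{-2nb^2})$. That event contributes $o(1)$ to (10), because $e^{\|\hat h\|_\infty}\le Cn\tau$.

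Off that event, take $g$ from Lemma 3.4 with $\zeta=\zeta_I$, and put $\tilde g(u)=g(a_I+bu)$. By (4),
$$\|\tilde g\|_{H^s}^2\le Cb^{2s-1}\Big(\mathcal D(g,g)+\tau\int g^2\Big)\le E_Ie^{-t},\qquad E_I:=\frac{Cb^{2s-1}m_I}\lambda.$$
On $I$, the inequality $\hat h\ge t+2$ implies $g=1$. This is possible only if $e^t\le\kappa E_I$. Apply Lemma A.1 and (2) on each $I\times\{-1\}$. The contribution of these levels is at most
$$C\sum_I\ \sum_{\tau/2<t\le\log(\kappa E_I)}\Big(e^{-t}+\frac{e^t}n(E_Ie^{-t})^{1/(2s)}\Big)\le\frac C{b\sqrt n}+\frac Cn\sum_IE_I\le o(1)+\frac{C\lambda_n^*}\lambda.$$
This tends to zero, which proves (10). The same holds with the labels exchanged.

**Conclusion.** By (10), $\limsup_n\mathbb EP(\ell(\hat h)-U)_+\to0$ as $U\to\infty$. For fixed $U$, the loss $\ell(h)\wedge U$ is bounded and Lipschitz in $h(x)$. By (1) and (2), $\hat h$ lies in a ball whose entropy at any fixed scale is $O((n\tau)^{1/(2s)})=o(n)$. Hoeffding's inequality and a union bound give
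$$\mathbb EP[\ell(\hat h)\wedge U]\le\mathbb E\widehat{\mathcal R}[\hat h]+o(1).$$
Finally, $\mathbb E\widehat{\mathcal R}[\hat h]\le\mathcal R[h]+\lambda\|h\|_k^2$ for every $h\in\mathcal H$. Hence $\mathcal E_{\rm ex}\to0$. ∎

### B.6 Proof of Theorem 4.2

If $y=\eta(x)$ and $h_S=m\eta$, the loss is $e^{-m}e^{-yh(x)}$. The correction is then the one obtained with no source and parameter $e^m\lambda_n$. This sequence also violates (5). We may therefore take $h_S=0$ and verify the hypothesis of Lemma A.2.

#### B.6.1 Orders $s>1$

We add two close layers with opposite labels and show that fitting them forces a large value elsewhere.

Work along a subsequence on which $\lambda_n/\lambda_n^*\to0$. Define $\delta$ by $\omega(\delta)=\max\{\sqrt{\lambda_n\lambda_n^*},\ \lambda_n^*/\log n\}$. Then
$$\frac{\lambda_n}{\omega(\delta)}\to0,\qquad\frac{\delta}{\omega(\delta)\log n}\to\infty,\qquad\frac1\delta\le(\log n)^C.\tag{11}$$
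Fix $\epsilon$ and $Q\in\mathcal C_1$, with atoms $(x_i,y_i)$ for $1\le i\le N$. Constants may depend on $Q$ and $\epsilon$.

**Step 1: odd test functions.** Let $x\mapsto\bar x$ be reflection in the hyperplane $\{x^{(1)}=a\}$. Choose $a$ near $1/2$ so that the $2N$ points $x_i,\bar x_i$ are distinct and lie in the open cube. Let $U$ be the intersection of the open cube with its reflection, and fix $x_0\in U$ on the hyperplane. Let $\mathcal V$ be the span of the functions $k_w-k_{\bar w}$, for $w\in U$ off the hyperplane.

The functionals $\partial_1\varphi(x_0),\varphi(x_1),\dots,\varphi(x_N)$ are linearly independent on $\mathcal V$. Indeed, a linear relation would give
$$2\gamma_0\,\partial_1K(x_0-w)+\sum_i\gamma_i\big(K(x_i-w)-K(\bar x_i-w)\big)=0\qquad(w\in U\setminus\{x_0\}).$$
For a Matérn kernel, the singularity at $w=x_i$ forces $\gamma_i=0$, and then $\gamma_0=0$. For the Gaussian, the identity extends to $\mathbb R^d$ by analyticity, and its Fourier transform gives the same conclusion.

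Take a dual family $\varphi_0,\dots,\varphi_N\in\mathcal V$. These functions are odd under the reflection and smooth near the hyperplane. If $B$ is the finite set of their kernel centers, then
$$|\langle h,\varphi_i\rangle_k|\le C\max_B|h|\qquad(h\in\mathcal H).\tag{12}$$
Choose a small closed $(d-1)$-dimensional cube $\Sigma\subset U$ in the hyperplane, centered at $x_0$, near which $\partial_1\varphi_0\ge1/2$. For $d=1$, it is a point of unit measure. For $z\in\Sigma$ put $z^\pm=z\pm\delta e_1$. For small $\delta$,
$$\varphi_0(z^+)\ge\delta/2,\qquad|\varphi_i(z^+)|\le C\delta\quad(i\ge1).\tag{13}$$

**Step 2: the layers.** Let $\Gamma$ be a regular grid in $\Sigma$, and define the odd function
$$D=\frac1{|\Gamma|}\sum_{z\in\Gamma}(k_{z^+}-k_{z^-}).$$
Since $K$ is smooth away from $0$, we have $|D(x_i)|\le C\delta$.

The value $D(z^+)$ is a Riemann sum for the average over $\Sigma$ of the nonnegative function $K(0,z-\cdot)-K(2\delta,z-\cdot)$. Since $K$ is Hölder, a grid of size polynomial in $1/\delta$ makes the error at most $\delta^2$. For such a grid,
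$$D(z^+)\le\frac{K_1(0)-K_1(2\delta)}{|\Sigma|}+\delta^2\le C\omega(\delta).\tag{14}$$

Give $z^\pm$ the label $\pm1$. There is $u\in\mathcal H$ with $\|u\|_k^2\le C/\omega(\delta)$ and margin $yu(x)\ge1$ at all the points $x_i$ and $z^\pm$. For $s>3/2$, take $u=4\varphi_0/\delta+\sum_iy_i\varphi_i$. For $s\le3/2$, replace $4\varphi_0/\delta$ by $2\chi(x)u_1(x^{(1)})$, where
$$u_1(t)=\frac{K_1(t-a-\delta)-K_1(t-a+\delta)}{K_1(0)-K_1(2\delta)}.$$
Here $\chi$ is a fixed smooth product cutoff, equal to one near $\Sigma$ and zero at each $x_i$. We have $u_1(a\pm\delta)=\pm1$ and $\|u_1\|_{H^s(\mathbb R)}^2=2/(K_1(0)-K_1(2\delta))$. The map $u_1\mapsto\chi u_1$ is bounded from $H^s(\mathbb R)$ to $H^s(\mathbb R^d)$, which gives the norm bound.

**Step 3: the law.** For each $w\in B$, choose two new inputs near $w$, with opposite labels. We call them probes. Take them so close to $w$ that every $h$ with $\|h\|_k^2\le1/\lambda_n$ differs there from $h(w)$ by at most one. Define
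$$Q'=(1-\epsilon)Q+\Big(\epsilon-\frac\epsilon n\Big)\operatorname{Unif}\{(z^\pm,\pm1):z\in\Gamma\}+\frac\epsilon n\operatorname{Unif}(\text{probes}).$$
By (11), $|\Gamma|$ is polylogarithmic in $n$. For large $n$, the following event thus has probability at least $1-2\epsilon$: no probe is sampled, and each $z^\pm$ has frequency at least $\epsilon/(4|\Gamma|)$. We work on this event.

Comparison with multiples of $u$ gives
$$\widehat{\mathcal R}[\hat h]\le\inf_{t>0}\big\{e^{-t}+Ct^2\lambda_n/\omega(\delta)\big\}\to0.$$
So the average loss over the layers tends to zero. By Jensen's inequality, $\langle\hat h,D\rangle_k\ge1$ for large $n$.

**Step 4: the overshoot.** By (1),
$$\hat h=\sum_ic_ik_{x_i}+\sum_{z\in\Gamma}(c_z^+k_{z^+}-c_z^-k_{z^-}),\qquad c_z^\pm\ge0.$$
With $c_z=c_z^++c_z^-$, every odd $\varphi\in\mathcal H$ satisfies
$$\langle\hat h,\varphi\rangle_k=\sum_ic_i\varphi(x_i)+\sum_zc_z\varphi(z^+).$$
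Put $S=\max_B|\hat h|$. By (12) and (13), the choice $\varphi=\varphi_0$ gives $\delta\sum_zc_z\le CS$. The choice $\varphi=\varphi_i$ then gives $|c_i|\le CS$. Finally, $\varphi=D$ and (14) give
$$1\le C\delta S+C\,\frac{\omega(\delta)}\delta S\le C\,\frac{\omega(\delta)}\delta S.$$
Some probe has margin at most $1-S$. By (11),
$$\mathcal R[\hat h]\ge\frac\epsilon{2|B|n}\exp\Big(\frac{c\delta}{\omega(\delta)}-1\Big)\to\infty.$$
Lemma A.2 applies with $\rho(\epsilon)=1/\epsilon$.

#### B.6.2 Orders $s\le1$

Keep the notation $\tau,b$ of Appendix B.5.2. Along a subsequence, $\lambda=\lambda_n\le C\lambda_n^*$. After passing to a further subsequence, one of two cases holds throughout.

**Case 1: $\lambda\le1/(n\tau^2)$.** Given $Q\in\mathcal C_1$, choose a new input $a$. Choose $g\in C_c^\infty$ with $g(a)=1$ that vanishes at the inputs of $Q$. Set
$$Q'=(1-\epsilon)Q+(\epsilon-\epsilon/n)\,\delta_{(a,1)}+(\epsilon/n)\,\delta_{(a',-1)},$$
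where $a'$ is a probe near $a$, chosen as in Step 3.

With probability at least $1-2\epsilon$, the probe is not sampled and $a$ has frequency at least $\epsilon/2$. Then (1) and Lemma 3.4 give
$$\frac\epsilon2e^{-\hat h(a)}\le2\lambda\int\hat h\,(g+Lg)\le C\lambda\log(1/\lambda).$$
Hence $\mathcal R[\hat h]\ge c/(n\lambda\log(1/\lambda))\to\infty$, and Lemma A.2 applies.

**Case 2: $1/(n\tau^2)\le\lambda\le C\lambda_n^*$.** Given $Q\in\mathcal C_2$, put $q=1/(nb)$ and
$$Q'=(1-q)Q+q\operatorname{Unif}(\Gamma)\otimes\delta_{-1}.$$
Here $\Gamma$ is the set of midpoints of a regular partition of $[1/4,3/4]$. We take the partition so fine that every $h$ with $\|h\|_k^2\le1/\lambda$ varies by at most one on each cell. For large $n$, we have $Q'\in\mathcal C_2$ and $Q'\ge(1-\epsilon)Q$.

All statements below hold with probability tending to one, with constants independent of $Q$ and $\epsilon$. The set $\mathcal N$ of distinct negative inputs in the sample has at most $2/b$ elements. Put
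$$T=\log\frac1{\lambda\tau}\sim\tau,\qquad v=(T-\hat h)_+.$$
We show that $\int_0^1v\le C$, using the test function method for nonlinear elliptic equations (see Mitidieri and Pohozaev, 2001).

*The test function.* Let $\vartheta=\tanh^2$ and
$$g_0(x)=\prod_{z\in\mathcal N}\vartheta\Big(\frac{x-z}b\Big),\qquad g=\chi g_0,$$
where $0\le\chi\le1$ is a fixed smooth cutoff equal to one on $[-1,2]$. We have $|\vartheta'|\le2(1-\vartheta)$ and $|\vartheta''|\le4(1-\vartheta)$.

View the numbers $1-\vartheta((x-z)/b)$ as probabilities of independent events. The sums arising from the product rule are then bounded by multiples of the probabilities that exactly one or exactly two events occur. This gives
$$|g_0'|\le2b^{-1}(1-g_0),\qquad|g_0''|\le8b^{-2}(1-g_0).$$
Thus $|g''|\le Cb^{-2}$ everywhere. At distance at least $1/8$ from $[1/4,3/4]$, the quantity $1-g_0$ is exponentially small in $1/b$, so $|g''|\le C$ there. It follows that
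$$\|Lg\|_\infty\le C\tau,\qquad\int_{\mathbb R\setminus[0,1]}|Lg|\le C,\qquad\int_{\mathbb R}Lg=0.\tag{15}$$
For $s=1$ these are immediate. For $s<1$ they follow from (3), splitting the integral at $|u|=1/8$ for the middle bound.

Furthermore, $\int_0^1\log(1/g)\le C|\mathcal N|b\le C$ and $\int_0^1\log^2(1/g)\le C|\mathcal N|^2b\le C/b$. Conditionally on the labels and the negative inputs, the positive inputs are independent and uniform. Chebyshev's inequality gives
$$P_n[\mathbf 1_{y=1}\log(1/g)]\le C.\tag{16}$$

*An upper bound.* Since $g$ vanishes on $\mathcal N$, (1) and (15) give
$$\frac\tau2P_n\big[\mathbf 1_{y=1}e^{T-\hat h}g\big]=\int\hat hg+\int(\hat h-T)Lg.$$
Lemma 3.4 gives $\|\hat h\|_\infty\le C\tau$. Summing (4) with $\zeta=0$ over $t=T,T+1,\dots$ gives $\int(\hat h-T)_+\le Ce^{-T}/(\lambda T)\le C$. With (15), we obtain
$$P_n\big[\mathbf 1_{y=1}e^{T-\hat h}g\big]\le C_0+C_0\int_0^1v.\tag{17}$$

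*A lower bound.* For $A\ge1$, convexity of the exponential gives
$$ge^{T-\hat h}\ge Av-A\log(A/g).\tag{18}$$
The possible functions $v$ are bounded by $C\tau$. By (2), their entropy at scale one is $O((n\tau^2)^{1/(2s)})=o(n/\tau^2)$. Hoeffding's inequality and a union bound give
$$P_n[\mathbf 1_{y=1}v]\ge\frac12\int_0^1v-3.\tag{19}$$

Take $A=2C_0+2$. Combining (16)–(19) yields $\int_0^1v\le C_1$. By Markov's inequality, $\hat h\ge T-4C_1$ on at least half of $[1/4,3/4]$. So $\hat h\ge T-4C_1-1$ on at least half of $\Gamma$, and
$$\mathcal R[\hat h]\ge\frac q2e^{T-4C_1-1}=\frac c{nb\lambda\tau}=c\,\frac{\lambda_n^*}\lambda\ge\rho>0.$$
The constant $\rho$ does not depend on $Q$ or $\epsilon$, so Lemma A.2 completes the proof. ∎
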